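# Robustly Complete Abstractions from Uniform Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu proved that a finite transition system can be placed, in the abstraction order, between two perturbations of a discrete-time control system. His theorem assumes locally Lipschitz dynamics and compact state and input sets, and requires the second perturbation to have a strictly larger disturbance bound and label margin than the first. We give a short proof that needs only continuous dynamics. The finite system is the ordinary quotient of the first perturbation by a fine partition of states and inputs. Its correctness follows from the uniform continuity of one scalar function, with no approximation of reachable sets and no Lipschitz estimate. Given a Lipschitz constant, rational margins, and the computational primitives used by Liu's algorithms, the same approach computes a suitable finite system from one function evaluation per pair of state and input cells.

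**Keywords:** nonlinear systems; finite abstraction; robust completeness; quotient system; uniform continuity

## 1. Introduction

A finite abstraction turns a control problem on a continuum into a game on a finite graph. For incrementally stable systems, the abstraction can be made approximately bisimilar to the plant [10]. Without stability, the constructions in [11, 13] are sound: a controller for the abstraction yields one for the plant, although failure to find one may be inconclusive. Liu [5, Theorem 2] showed that an arbitrarily small robustness margin makes such a failure informative. If $\mathcal S_1$ is a perturbation of the plant and $\mathcal S_2$ is a strictly larger one, then some finite system $\mathcal T$ satisfies $\mathcal S_1\preceq\mathcal T\preceq\mathcal S_2$.

The proof in [5] first approximates reachable sets by interval analysis and bisection. It then follows three discretization errors through a chain of inclusions, using a Lipschitz constant. The closest later argument is Liu's proof of a sampled-data version [6, Theorem 1]. It replaces bisection by evaluation at grid points and an explicit error radius, and it checks each of the two abstraction relations by a separate Lipschitz estimate. Related results cover stochastic systems [8] and monotone systems with lower-closed specifications [12]. See also [4, 7], whose proofs we have not compared with ours.

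In this paper, we work with the whole transition relation at once. To a triple (state, input, next state) we attach the distance from the nominal successor to the next state. This function is uniformly continuous. Hence a small product set containing one transition of $\mathcal S_1$ consists entirely of transitions of $\mathcal S_2$. Taking these product sets as the transitions of $\mathcal T$ gives both abstraction relations directly from their definition. The same function also handles transitions that leave the domain. The argument needs only continuous dynamics and compact state and input sets, and it uses no result from [5].

The ingredients are classical. Quotient systems are standard [1], and ours is close to the canonical abstractions of [11]. For systems without inputs, the fact that paths in a fine cell graph are pseudo-orbits underlies symbolic images [9], the treatment of chain recurrence in [3], and robust reachability [2]. Our contribution is to apply this idea to states, inputs and successors together, which reduces Liu's theorem to a few lines.

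Section 2 recalls the definitions. Section 3 proves the theorem and then its algorithmic form. Section 4 gives an example, and Section 5 concludes.

**Notation:** We write $|\cdot|$ for the infinity norm, $\mathbb B$ for its closed unit ball, and $\operatorname{dist}(z,E)=\inf_{y\in E}|z-y|$. For a relation $\alpha$, the image of a point or set $E$ is $\alpha(E)$, and the converse relation is $\alpha^{-1}$. Maps are identified with their graphs. The members of a partition are called *cells* and are non-empty.

## 2. Transition systems and abstractions

The definitions in this section are those of [5].

**Definition 1.** A *transition system* $\mathcal T=(Q_{\mathcal T},A_{\mathcal T},R_{\mathcal T},\Pi,L_{\mathcal T})$ consists of states $Q_{\mathcal T}$, actions $A_{\mathcal T}$, transitions $R_{\mathcal T}\subseteq Q_{\mathcal T}\times A_{\mathcal T}\times Q_{\mathcal T}$, atomic propositions $\Pi$, and a labelling $L_{\mathcal T}:Q_{\mathcal T}\to2^\Pi$. It is *finite* if it has finitely many states and actions. Put
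$$\operatorname{Post}_{\mathcal T}(q,a)=\{q':(q,a,q')\in R_{\mathcal T}\}.$$
The action $a$ is *admissible* at $q$ if this set is non-empty. Every state must have an admissible action.

**Definition 2.** Let $\mathcal T_1$ and $\mathcal T_2$ have the same atomic propositions, and let $\alpha\subseteq Q_{\mathcal T_1}\times Q_{\mathcal T_2}$. We call $\alpha$ an *abstraction*, and write $\mathcal T_1\preceq_\alpha\mathcal T_2$, when:

- (i) $\alpha(q_1)\ne\emptyset$ for every $q_1\in Q_{\mathcal T_1}$;
- (ii) whenever $(q_1,q_2)\in\alpha$ and $a_2$ is admissible at $q_2$, some $a_1$ admissible at $q_1$ satisfies
$$\alpha(\operatorname{Post}_{\mathcal T_1}(p,a_1))\subseteq\operatorname{Post}_{\mathcal T_2}(q_2,a_2)\quad\text{for every }p\in\alpha^{-1}(q_2);$$
- (iii) $L_{\mathcal T_2}(q_2)\subseteq L_{\mathcal T_1}(q_1)$ whenever $(q_1,q_2)\in\alpha$.

## 3. Robust completeness for discrete-time control systems

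### 3.1 Perturbed systems as transition systems

Consider
$$x(t+1)=f(x(t),u(t))+w(t),\qquad u(t)\in U,\quad |w(t)|\le\delta,$$
on a domain $X$.

**Assumption 1.** The sets $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ are non-empty and compact, and $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous.

The state set is $Q=X\cup\{X^c\}$, where the extra state $X^c$ records an exit from the domain. We also view states as subsets of $\mathbb R^n$: a state $x\in X$ is the singleton $\{x\}$, and $X^c$ is the set $\mathbb R^n\setminus X$.

The transition relation $R^\delta\subseteq Q\times U\times Q$ of [5, Definitions 7 and 8] then has the following description. For $x\in X$,
$$(x,u,x')\in R^\delta\iff f(x,u)+\delta\mathbb B\ \text{ meets }x'.\tag{1}$$
Under every input, the only successor of $X^c$ is $X^c$. In particular, all inputs are admissible at all states.

Let $L:Q\to2^\Pi$ be any labelling in which a distinguished proposition $\mathbf{in}$ holds exactly on $X$. Extend it to $\mathbb R^n$ by setting $L(y)=L(X^c)$ for $y\notin X$. Its *$\varepsilon$-strengthening* is
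$$L^\varepsilon(x)=\bigcap_{y\in x+\varepsilon\mathbb B}L(y)\quad(x\in\mathbb R^n),\qquad L^\varepsilon(X^c)=L(X^c).$$
The conventions outside $X$ are left implicit in [5], and we fix them here for definiteness.

### 3.2 Approximate completeness

The following is [5, Theorem 2], with continuity in place of local Lipschitz continuity.

**Theorem 1.** *Suppose Assumption 1 holds. Let $0\le\delta_1<\delta_2$ and $0\le\varepsilon_1<\varepsilon_2$, and put*
$$\mathcal S_i=(Q,U,R_i,\Pi,L_i),\qquad R_i=R^{\delta_i},\quad L_i=L^{\varepsilon_i},\quad i=1,2.$$
*Then there are a finite transition system $\mathcal T$ and a map $\alpha$ from $Q$ onto $Q_{\mathcal T}$ such that*
$$\mathcal S_1\preceq_\alpha\mathcal T\preceq_{\alpha^{-1}}\mathcal S_2.\tag{2}$$

We first spell out Definition 2 for partitions. Given partitions of $Q$ and $U$, we identify a triple of cells $(q,a,q')$ with the *block* $q\times a\times q'\subseteq Q\times U\times Q$.

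**Lemma 1.** *Let the states and actions of $\mathcal T$ be the cells of partitions of $Q$ and $U$, and let $\alpha$ send each state in $Q$ to its cell. Then (2) holds provided that*

- *(a) every block meeting $R_1$ belongs to $R_{\mathcal T}$, and every block in $R_{\mathcal T}$ is a subset of $R_2$;*
- *(b) $L_2(x)\subseteq L_{\mathcal T}(q)\subseteq L_1(x)$ whenever $x\in q$.*

*Proof.* For both relations, condition (i) holds because the cells are non-empty and cover $Q$, and condition (iii) is (b). By (a), for all $x\in q$ and $u\in a$,
$$\alpha(\operatorname{Post}_{\mathcal S_1}(x,u))\subseteq\operatorname{Post}_{\mathcal T}(q,a),\qquad
\alpha^{-1}(\operatorname{Post}_{\mathcal T}(q,a))\subseteq\operatorname{Post}_{\mathcal S_2}(x,u).$$
The first inclusion shows that all actions of $\mathcal T$ are admissible everywhere. It also gives (ii) for $\alpha$: answer $a$ with any fixed $u\in a$. The second gives (ii) for $\alpha^{-1}$: answer $u$ with its cell $a$, noting that $q$ is the only cell containing $x$. ∎

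*Proof of Theorem 1.* For $(x,u,x')\in X\times U\times Q$, put
$$d(x,u,x')=\operatorname{dist}(f(x,u),x').$$
By (1), a triple in $R_1$ has $d\le\delta_1$, and a triple with $d<\delta_2$ is in $R_2$.

The function $d$ is continuous, hence uniformly continuous, on each of the compact sets $X\times U\times X$ and $X\times U\times\{X^c\}$. Make $\{X^c\}$ a cell. Partition $X$ and $U$ into finitely many cells so small that any two values of $d$ on a block differ by less than $\delta_2-\delta_1$, and the cells of $X$ have diameter at most $\varepsilon_2-\varepsilon_1$. Let $\mathcal T$ be the quotient of $\mathcal S_1$:
$$R_{\mathcal T}=\{\text{blocks meeting }R_1\},\qquad L_{\mathcal T}(q)=\bigcap_{y\in q}L_1(y).$$

If a block with first factor in $X$ meets $R_1$, then $d\le\delta_1$ at one of its points. Thus $d<\delta_2$ at all of its points, and it lies in $R_2$. The other blocks meeting $R_1$ have the form $\{X^c\}\times a\times\{X^c\}$ and also lie in $R_2$. This is (a).

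If $x$ and $y$ share a cell of $X$, then $y+\varepsilon_1\mathbb B\subseteq x+\varepsilon_2\mathbb B$, so $L_2(x)\subseteq L_1(y)$. Together with $L_2(X^c)=L_1(X^c)$, this gives (b). Lemma 1 now yields (2). ∎

**Remark 1.** The statement in [5] does not name the two relations, although its proof uses a map and its converse, as we do. This requirement matters. If $L(X^c)=\emptyset$, a one-state system with empty label satisfies $\mathcal S_1\preceq\mathcal T\preceq\mathcal S_2$ trivially, by relating its state only to $X^c$ in the second relation. Form (2) ensures that both relations cover all of $Q$.

**Remark 2.** The proof also gives the extension in [5, Remark 3] to non-empty disturbance sets with $W_1+r\mathbb B\subseteq W_2$, where $r>0$. Use the continuous function
$$d(x,u,x')=\inf_{w\in W_1}\operatorname{dist}(f(x,u)+w,x').$$
A triple in $R_1$ has $d=0$, and a triple with $d<r$ is in $R_2$. So the argument applies with thresholds $0$ and $r$.

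### 3.3 Computing the abstraction

The proof of Theorem 1 is complete. Since the construction in [5] is also an algorithm, we show that this feature is retained. We use the following primitives, on which Algorithms 1 and 2 of [5] also rely.

**Assumption 2.** The set $\Pi$ is finite, $L(X^c)$ is given, and the numbers $\delta_i,\varepsilon_i$ are rational. In addition:

- For each rational $\eta>0$, we can list the half-open cubes of the grid of side $\eta$ that meet $X$, and those that meet $U$.
- We can decide whether a given proposition holds throughout a given closed rational box. For $\mathbf{in}$, this decides whether the box lies in $X$.
- We can evaluate $f$ at rational points to any accuracy, and we know a rational $\ell\ge0$ such that
$$|f(x,u)-f(y,v)|\le\ell(|x-y|+|u-v|)\quad\text{on }(X+\mathbb B)\times(U+\mathbb B).$$

We test each block at a single grid point, as in [6]. The gap between $\delta_1$ and $\delta_2$ absorbs the error.

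**Proposition 1.** *Under Assumptions 1 and 2, a finite system satisfying (2) can be computed with one approximate evaluation of $f$ for each pair consisting of a cell of $X$ and a cell of $U$.*

*Proof.* Let $\delta=(\delta_1+\delta_2)/2$ and $\varepsilon=(\varepsilon_1+\varepsilon_2)/2$. Choose a rational $\eta$ with
$$0<\eta\le\min(1,\varepsilon-\varepsilon_1),\qquad(2\ell+2)\eta<\delta-\delta_1.$$
The cells are $\{X^c\}$ and the non-empty intersections of $X$ and $U$ with the grid cubes of side $\eta$. For a cell $c$, let $\hat c$ be the lowest corner of its cube, with $\hat c=X^c$ if $c=\{X^c\}$.

Set $L_{\mathcal T}(q)=L^\varepsilon(\hat q)$, and give $\{X^c\}$ only a self-loop under each action. For every other state $q$ and every action $a$, compute a rational $z$ with $|z-f(\hat q,\hat a)|\le\eta$, and declare
$$(q,a,q')\in R_{\mathcal T}\iff z+\delta\mathbb B\ \text{ meets }\hat q'.$$
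This test compares rational numbers if $\hat q'$ is a point, and asks whether a box fails to lie in $X$ if $\hat q'=X^c$. Assumption 2 therefore makes $\mathcal T$ computable.

For $(x,u,x')$ in such a block, $|f(x,u)-z|\le(2\ell+1)\eta$. Moreover, either $|x'-\hat q'|\le\eta$ or $x'=\hat q'=X^c$. Hence
$$|d(x,u,x')-\operatorname{dist}(z,\hat q')|\le(2\ell+2)\eta<\delta-\delta_1=\delta_2-\delta.$$
If the block meets $R_1$, then $\operatorname{dist}(z,\hat q')<\delta$, so it passes the test. If it passes, then $\operatorname{dist}(z,\hat q')\le\delta$, so $d<\delta_2$ throughout it. This proves (a) for blocks with first factor in $X$. For $x\in q\subseteq X$, the inclusions
$$x+\varepsilon_1\mathbb B\subseteq\hat q+\varepsilon\mathbb B\subseteq x+\varepsilon_2\mathbb B$$
prove (b). Both conditions are immediate at $\{X^c\}$, and Lemma 1 applies. ∎

Proposition 1 can thus replace the construction used in Liu's decision procedure [5, Corollary 2]. The remaining steps of that procedure, solving a finite game and transferring its strategy, are unchanged.

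## 4. An example

Let $X=[0,1]$, $U=[-1,0]$ and $f(x,u)=\sqrt{|x|}+u$. This map is not Lipschitz near $x=0$, so the theorem in [5] does not cover it. Take $\delta_1=0$, $\delta_2=1/8$, any labelling as in Section 3.1, and $\varepsilon_2-\varepsilon_1\ge1/100$.

Divide each of $X$ and $U$ into 100 intervals of equal length. On a block, $d$ varies by at most
$$\sqrt{0.01}+0.01+0.01=0.12<1/8.$$
The quotient, with 101 states and 100 actions, therefore satisfies (2).

The same system shows that the strict inequality $\delta_1<\delta_2$ cannot be dropped. Suppose that (2) held with $\delta_1=\delta_2=0$ and a surjective map $\alpha$. Every $y\in[0,1]$ is the only successor of the state $1$ under the input $y-1$. Condition (ii) for $\alpha^{-1}$ would then give a state $q'$ with $\alpha^{-1}(q')=\{y\}$. Thus $\mathcal T$ would be infinite.

## 5. Conclusions and discussion

For continuous dynamics on compact state and input sets, the quotient by a sufficiently fine partition is already robustly complete. The reason is that a small block cannot contain both a transition of $\mathcal S_1$ and a triple outside the transition relation of $\mathcal S_2$. A Lipschitz constant enters only when we want an explicit mesh size, and approximations of reachable sets are needed neither for existence nor for computation. The number of cells can still be exponential in the dimension, and we make no claim about efficient synthesis.
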